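# Realising spectra – The essential spectra of sectorial magnetic Schrödinger operators with rational polynomial potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the essential spectra of the operators $(-\mathrm i\nabla-\mathbf A)^2+V$ on $L^2(\mathbb R^3)$ that are bounded below and whose potentials are polynomials with rational coefficients. They are exactly the closed subsets of $\mathbb R$ that are bounded below and lie in the class $\Pi_2^A$ of the Solvability Complexity Index hierarchy, in the Turing model. Higher dimensions give no further sets. If $V$ has Gaussian rational coefficients and the operator is sectorial, one obtains exactly the $\Pi_2^A$ subsets of sectors. In the self-adjoint case we can also prescribe the whole spectrum, provided it is bounded below and is the closure of a computable union of open intervals that contains a half-line. As a consequence, two limits can be necessary for a single operator with polynomial potentials: the bottom of its essential spectrum need not be the limit of any computable sequence.

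## 1. Introduction

This paper solves the inverse problem for the essential spectrum of semibounded Schrödinger operators with rational polynomial potentials. Consider
$$H=(-\mathrm i\nabla-\mathbf A)^2+V \tag{1.1}$$
on $L^2(\mathbb R^3)$, where $V$ and the components of $\mathbf A$ are polynomials with rational coefficients and $H$ is bounded below. In the familiar examples the essential spectrum is empty or a half-line. We show that the full list of possibilities is given by a class in the Solvability Complexity Index (SCI) hierarchy of Ben-Artzi, Colbrook, Hansen, Nevanlinna and Seidel [2].

That hierarchy counts the successive limits needed in a computation. The spectral lower bounds in [2] come from missing information: an algorithm reads finitely many matrix entries or point samples, and an adversary changes the rest. The operator in a computer-assisted proof, however, is usually given by a formula, and then nothing is hidden. One may therefore ask how much of the hierarchy survives for such operators.

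*The hierarchy describes the spectra themselves:* A closed subset of $\mathbb R$ that is bounded below is the essential spectrum of an operator as above if and only if it is a $\Pi_2^A$ set. Equivalently, it is the set of limit points of a computable sequence. Examples are the middle-third Cantor set, the set of primes and $\{\pi\}$. Sectorial operators with complex $V$ give exactly the $\Pi_2^A$ subsets of sectors, among them the Mandelbrot set.

*Several limits for one formula:* There is a single semibounded operator (1.1) for which $\inf\operatorname{sp}_{\rm ess}(H)$ is not the limit of any computable sequence. No algorithm with one limit converges to its essential spectrum, even if it is designed for this operator alone. Two limits always suffice.

*Computer-assisted proofs:* We can also prescribe the whole spectrum when it is bounded below and is the closure of a computable union of open intervals that contains a half-line. Thus the one-sided error control of the class $\Sigma_1^A$ cannot be made two-sided for one particle in three dimensions.

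*Scope:* Algorithms are Turing machines. The lower bound is imposed on the operator, not on the function $V$. The polynomials we construct have very large degree, and the magnetic field is essential to the construction. We do not treat dimension two, and we do not characterise all possible discrete spectra.

### 1.1. The construction – an informal account

A strong magnetic field along the $y$-axis confines the particle to its lowest Landau level. What remains is one harmonic oscillator depending on $y$, and the electric potential lets us add polynomial terms in its creation and annihilation operators.

The number $y$ encodes a tuple of integers through the integers nearest to $y,y^3,y^9,\dots$. A few oscillator levels can detect these integers. A difference equation passes them from level to level and checks a Diophantine equation. If the check succeeds, there is a state of prescribed energy in a narrow well around $y$. Otherwise the energy there is large. The essential spectrum consists of the limit points of these energies.

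## 2. Connections to previous work

**Spectral computation.** The SCI was introduced in [10] and the hierarchy in [2], where essential spectra of diagonal matrices are shown to be in $\Pi_2^A$ and to need two limits. Differential operators are treated in [6]. Our upper bounds use the methods of these papers. The closest work on finite input is by Colbrook and Coote [5]. They prove sharp lower bounds and unprovability results for spectral types, with smooth potentials given by programs. Such a potential can run an arbitrary computation when it is evaluated, as can the operators in [19]. A polynomial cannot, so here the computation has to be done by the Schrödinger equation.

**Undecidability.** Kieu [16] observed that a polynomial in number operators encodes a Diophantine equation. Chabaud, Joseph, Mehraban and Motamedi [4] use this to prove that ground energy problems for bosonic Hamiltonians are undecidable. These are operators of higher order with one mode for each unknown. The undecidability of the spectral gap [7] concerns the thermodynamic limit. Our operators are scalar, of second order and in three variables.

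**Inverse problems.** Hempel, Seco and Simon [12] prescribe essential spectra of Neumann Laplacians, using domains with infinitely many free parameters. Helffer and Mohamed [11] describe essential spectra of magnetic operators by limit operators, under positivity and regularity assumptions on the potentials. The form of our answer is inspired by Hochman and Meyerovitch [13], who characterise the entropies of multidimensional shifts of finite type by a computability condition. Lemma 3.4 is a version of a known description of cluster sets [3].

**Techniques.** Encoding several unknowns in one real variable goes back to Richardson [20]. Obtaining polynomial Hamiltonians from a lowest Landau level is in the spirit of Daubechies and Klauder [8]. We also use factorised wells as in [21] and penalty terms as in [15]. The number theory comes from [1, 9, 17]. A proof of the single-fold Diophantine conjecture has been announced in [18]. It would shorten Lemma 6.1, but we do not use it.

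## 3. The SCI hierarchy for operators given by a formula

A *sector* is a set $\{\lambda:|\operatorname{Im}\lambda|\le\tau(\operatorname{Re}\lambda+c)\}$ with $\tau>0$ and $c\in\mathbb R$. The essential spectrum is the set of $\lambda$ for which $H-\lambda$ is not Fredholm.

**Definition 3.1 (Polynomial Hamiltonians).** $\Omega^d$ consists of the closures of those operators (1.1) on $C_c^\infty(\mathbb R^d)$, with $\mathbf A\in\mathbb Q[x]^d$ and $V\in\mathbb Q(\mathrm i)[x]$, whose numerical range lies in a sector. The subclass with real $V$ is $\Omega^d_{\rm SA}$. For real $V$ the condition says that $H$ is bounded below.

**Lemma 3.2.** *Every $H\in\Omega^d$ is m-sectorial, $H^*$ is the operator with potential $\overline V$, and the Hermite functions span a core.*

*Proof.* We use the classical Povzner–Wienholtz argument. Assume $\operatorname{Re}H\ge1$, and let $H^+$ be the expression with potential $\overline V$. If $u\perp\operatorname{Ran}H$, then $u$ is smooth and $H^+u=0$. For real $\chi\in C_c^\infty$,
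$$\|\chi u\|^2\le\operatorname{Re}\langle H^+\chi u,\chi u\rangle=\||\nabla\chi|u\|^2 .$$
Dilating $\chi$ gives $u=0$. Hence $H$ is m-sectorial. So is the closure of $H^+$, which must then be $H^*$. Finally, $H$ is continuous on the Schwartz space, in which both $C_c^\infty$ and the span of the Hermite functions are dense. ∎

An algorithm receives the coefficients of $H$ and some indices, and returns a non-empty finite subset of $\mathbb Q(\mathrm i)$. Limits are taken in the Attouch–Wets metric
$$d_{\rm AW}(X,Y)=\sum_{k\ge1}2^{-k}\min\Big\{1,\sup_{|\lambda|<k}|\operatorname{dist}(\lambda,X)-\operatorname{dist}(\lambda,Y)|\Big\}.$$

**Definition 3.3 (SCI classes [2]).** A problem $\Xi$ whose values are non-empty closed sets belongs to the following classes if there is an algorithm with the stated property on every input.

- $\Delta_1^A$: $d_{\rm AW}(\Gamma_n,\Xi)\le2^{-n}$.
- $\Delta_2^A$: $\Gamma_n\to\Xi$.
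- $\Sigma_1^A$: $\Gamma_n\to\Xi$, and $\Gamma_n\subset X_n$ for closed sets with $d_{\rm AW}(X_n,\Xi)\le2^{-n}$.
- $\Pi_2^A$: $\Gamma_m=\lim_n\Gamma_{m,n}$ exists, $\Gamma_m\to\Xi$, and $\Xi\subset X_m$ for closed sets with $d_{\rm AW}(X_m,\Gamma_m)\le2^{-m}$.

A closed set is a *$\Pi_2^A$ set* if it is empty or the constant problem with this value is in $\Pi_2^A$.

We write $\operatorname{Lim}(\lambda_j)$ for the set of limits in $\mathbb C$ of subsequences, and put $\mathcal G_m=\{\lambda\in2^{-m}\mathbb Z[\mathrm i]:|\lambda|\le m\}$.

**Lemma 3.4.** *The $\Pi_2^A$ sets are the sets $\operatorname{Lim}(\lambda_j)$, where $(\lambda_j)$ is a computable sequence in $\mathbb Q(\mathrm i)$.*

*Proof.* The empty set is $\operatorname{Lim}(j)$. If $\operatorname{Lim}(\lambda_j)\neq\emptyset$, take $\Gamma_{m,n}=\{\lambda_m,\dots,\lambda_{m+n}\}$. The sets $\Gamma_m$ decrease to $\operatorname{Lim}(\lambda_j)$.

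Conversely, let $\Gamma_{m,n}$ be a tower for $S$. After replacing $m$ by $2m$, we have $\operatorname{dist}(\mu,\Gamma_m)\le2^{-m}$ for $\mu\in S$ with $|\mu|<m$. Call $(\lambda,m)$, with $\lambda\in\mathcal G_m$, good if for some $n\ge m$
$$\operatorname{dist}(\lambda,\Gamma_{k,n})<3\cdot2^{-k}\quad\text{whenever }|\lambda|+1\le k\le m .$$
Enumerate the good pairs without repetition and list their first entries. If $\mu\in S$ and $m$ is large, the point of $\mathcal G_m$ nearest to $\mu$ gives a good pair. If $\mu\notin S$, choose $k\ge|\mu|+2$ with $\operatorname{dist}(\mu,\Gamma_k)>4\cdot2^{-k}$. The same inequality holds for $\Gamma_{k,n}$ with $n$ large, so only finitely many good pairs have $|\lambda-\mu|\le2^{-k}$. ∎

**Remark 3.5 (Examples).** The complement of a computable union of rational open discs is a $\Pi_2^A$ set. To see this, list for each $m$ the points of $\mathcal G_m$ outside the first $m$ discs, with their radii reduced by $2^{-m}$. This covers the examples in §1.

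## 4. Main theorems

**Theorem 4.1 (Essential spectra).** *For a closed set $S\subset\mathbb C$ the following are equivalent.*

1. *$S=\operatorname{sp}_{\rm ess}(H)$ for some $d$ and some $H\in\Omega^d$.*
2. *$S=\operatorname{sp}_{\rm ess}(H)$ for some $H\in\Omega^3$.*
3. *$S$ is a $\Pi_2^A$ set contained in a sector.*

*The same holds for $\Omega^d_{\rm SA}$ and $\Omega^3_{\rm SA}$, with a real half-line $[c,\infty)$ in place of the sector.*

**Theorem 4.2 (Spectra).** *Let $O\subset\mathbb R$ be the union of a computable sequence of open intervals with rational endpoints. If $O$ is bounded below and contains a half-line, there is $H\in\Omega^3_{\rm SA}$ with $\operatorname{sp}(H)=\operatorname{sp}_{\rm ess}(H)=\overline O$.*

Let $\Xi_{\rm sp}(H)=\operatorname{sp}(H)$ and $\Xi_{\rm e\text{-}sp}(H)=\operatorname{sp}_{\rm ess}(H)$. The second problem is restricted to operators whose essential spectrum is non-empty.

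**Theorem 4.3 (Classification).** *For $\Omega=\Omega^3_{\rm SA}$ and for $\Omega=\Omega^3$,*
$$\Delta_1^A\not\ni\{\Xi_{\rm sp},\Omega^3_{\rm SA}\}\in\Sigma_1^A,\qquad \Delta_2^A\not\ni\{\Xi_{\rm e\text{-}sp},\Omega\}\in\Pi_2^A .$$
*Each lower bound is attained by one operator. There are $H_1,H_2\in\Omega^3_{\rm SA}$ such that $\inf\operatorname{sp}(H_1)$ is not computable, and $\inf\operatorname{sp}_{\rm ess}(H_2)$ is finite and is not the limit of any computable sequence of rationals.*

## 5. Proof of the upper bounds

Let $H\in\Omega^d$. Normalise the Hermite functions as integer polynomials times $e^{-|x|^2/2}$. If $\phi\ne0$ is a $\mathbb Q(\mathrm i)$-combination of them and $\lambda\in\mathbb Q(\mathrm i)$, then $\|(H-\lambda)\phi\|^2/\|\phi\|^2$ is a rational number that we can compute.

**Step I: The essential spectrum.** Call $(\lambda,m)$, with $\lambda\in\mathcal G_m$, good if some such $\phi$, built from Hermite functions of degree at least $m$, satisfies
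$$\min\{\|(H-\lambda)\phi\|,\|(H^*-\bar\lambda)\phi\|\}<2^{1-m}\|\phi\| .$$
The good pairs can be enumerated without repetition, uniformly in $H$.

A point $\mu$ lies in $\operatorname{sp}_{\rm ess}(H)$ exactly when $H-\mu$ or its adjoint sends some weakly null sequence of unit vectors to a null sequence. By Lemma 3.2 these vectors can be taken in the rational Hermite span, up to normalisation. Removing their components of degree below a fixed $m$ changes them by $o(1)$ in graph norm. Hence $\operatorname{sp}_{\rm ess}(H)$ is the set of limit points of the first entries of the good pairs. By Lemma 3.4 and its proof, this gives the $\Pi_2^A$ classification and the implication (1)⇒(3).

**Step II: The spectrum.** For self-adjoint $H$ we have $\operatorname{dist}(\lambda,\operatorname{sp}(H))=\inf_\phi\|(H-\lambda)\phi\|/\|\phi\|$. So we can enumerate the rational open intervals that meet the spectrum. In each of the first $n$, search for a rational point certified to lie within $2^{-n}$ of the spectrum. These points form a $\Sigma_1^A$ approximation. ∎

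## 6. Construction of the operators

Fix two computable sequences $(r_j^+)$ and $(r_j^-)$ of non-negative rationals. We construct operators $H_t$ whose essential spectrum is $\operatorname{Lim}\big((1+t)r_j^++(1-t)r_j^-\big)$.

### 6.1. A Diophantine representation with one logarithm

We use three known facts.

- **(D1)** [17, Chapter 7]. For every recursively enumerable $X\subset\mathbb N_0^k$ there is a finite system of integer polynomial equations and equations $v=2^u$, with $k$ parameters. It has exactly one solution in $\mathbb N_0$ when the parameters lie in $X$, and none otherwise.
- **(D2)** [1]. There are $\gamma\in\mathbb N$ and an integer polynomial equation with parameters $u,v$ that is solvable in $\mathbb N_0$ exactly when $v=2^u$. In that case it has a solution with entries at most $\exp(\gamma v^\gamma)$. The bound in [1] is much stronger.
- **(D3)** [9]. For $q\ge2$, the solutions of $\xi^2-(q^2-1)\xi'^2=1$ in $\mathbb N_0$ are given by $\xi+\xi'\sqrt{q^2-1}=(q+\sqrt{q^2-1})^n$, $n\ge0$. They satisfy $\xi'\equiv n\pmod{q-1}$.

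An index $j$ with infinitely many Diophantine witnesses would create unwanted essential spectrum. The logarithm in the next lemma separates out finitely many of them.

**Lemma 6.1.** *There are $m\geq1$ and $F,G,P_\pm,P_0,P_1\in\mathbb Z[w_1,\dots,w_m]$, with $G\ne0$ on $Z=\{\mathbf w\in\mathbb Z^m:F(\mathbf w)=0\}$, together with a set $Z_0\subset Z$ and a map $j:Z_0\to\mathbb N$, such that the following hold.*

*(a) The map $j$ has finite fibres and omits only finitely many values. On $Z_0$ we have $j\le|\mathbf w|$ and $|(P_\pm/G)^2-r_j^\pm|\le1/j$.*

*(b) If $L=\log|\mathbf w|+O(1)$, then $(P_1L-P_0)/G$ is $O(1/j)$ on $Z_0$, and tends to infinity as $|\mathbf w|\to\infty$ in $Z\setminus Z_0$.*

*(c) If $\mathbf w,\mathbf w'\in Z_0$, $|\mathbf w|$ is large and $|\mathbf w'|>|\mathbf w|$, then $|\mathbf w'|\ge|\mathbf w|^3$.*

*Proof.* From $j\ge1$ compute integers $g\ge1$ and $a^\pm,l\ge0$ with
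$$|(a^\pm/g)^2-r_j^\pm|\le1/j,\qquad |l/g-\log2|\le j^{-2}.$$
Apply (D1) to the set of tuples $(j,g,a^+,a^-,l)$, and treat the parameters as unknowns. Add an unknown $e$ equal to $j^2$ plus the sum of all previous unknowns. Add also $v=2^e$ and $q=v^{\gamma+1}$. Every unknown so far is determined by $j$.

Remove the exponential equations by (D2), and pass to integer unknowns by requiring each natural unknown to be a sum of four squares. For each $j$ the resulting system has a solution of size $O(\exp(\gamma v^\gamma))$. Finally, add unknowns $\xi,\xi_1$ and four spare unknowns. With $\mathbf w$ the vector of all unknowns, impose
$$\xi^2-(q^2-1)(q-1)^2\xi_1^2=1,\qquad|\mathbf w|^2=\xi^4 .$$
Let $F$ be the sum of the squares of all the equations.

By (D3), the solutions of this Pell equation have
$$|\xi|=\cosh\big(i(q-1)\log(q+\sqrt{q^2-1})\big),\qquad i\in\mathbb N_0,$$
and every $i$ occurs. On $Z$ the value $i=0$ is excluded, because $|\mathbf w|^2\ge\xi^2+j^2$. Let $Z_0$ consist of the solutions with $i=1$. On $Z_0$ the index $j$ determines $|\mathbf w|$, so the fibres are finite. For large $j$, the number $\xi^4$ exceeds the sum of the squares of suitably chosen non-spare unknowns, and the four-square theorem supplies the spare ones.

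Put
$$Y=2(\gamma+1)(q-1)e,\quad G=gY,\quad P_\pm=a^\pm Y,\quad P_1=jg,\quad P_0=jlY .$$
Then (a) holds. Since $L=iY(\log2+O(1/e))$ and $e\ge j^2$,
$$(P_1L-P_0)/G=j(i-1)\log2+O(i/j).$$
This proves (b) on $Z_0$, and on $Z\setminus Z_0$ as $j\to\infty$. For bounded $j$, (b) follows from $L\to\infty$. Finally, on $Z_0$ the norm $|\mathbf w|$ is an increasing function of $e$ with $\log|\mathbf w|\sim Y\log2$. Increasing $e$ by one multiplies $Y$ by more than four, which gives (c). ∎

### 6.2. Storing the unknowns in one real number

Let $D=3^m$ and $\ell=m+2$. For $\mathbf n=(n_0,\dots,n_\ell)$ put
$$k_i=n_{i+2}-(i+2)n_1\quad(0\le i\le m),\qquad w_i=k_i-k_{i-1}^3\quad(1\le i\le m),$$
$$\hat F(\mathbf n)=F(\mathbf w)^2+(k_0-|\mathbf w|^2)^2+(k_m-n_1)^2+4(n_0-R)^2 .$$
Here $R=2+\sum_{i=1}^\ell(\delta+1)^i$, where $\delta$ bounds the degrees of $\hat F,G,P_\pm,P_0,P_1$ as polynomials in $\mathbf n$. These degrees do not depend on $R$. Define
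$$c_0(y)=R,\qquad c_1(y)=y^D,\qquad c_{i+2}(y)=(i+2)y^D+y^{3^i}\quad(0\le i\le m).$$
Thus $c_\ell(y)=(m+3)y^D$, and any two of the $c_i$ differ by order $y^D$.

Let $\mathbb L=\frac12\mathbb N_0$. For $s\in\mathbb L$, define $y_s>0$ by $c_\ell(y_s)=s+R$. Let $n_i=n_i(s)$ be the point of $s+\mathbb Z$ nearest to $c_i(y_s)$, taking the larger in a tie. In particular $n_\ell=s+R$. Call $s$ *accepted* if $\hat F(\mathbf n)=0$. Otherwise $\hat F(\mathbf n)\ge1$; when $s\notin\mathbb Z$ this is due to the last term.

**Lemma 6.2.** *Up to finitely many exceptions, $s\mapsto\mathbf w$ is a bijection from the accepted $s$ onto $Z$, and accepted $s$ satisfy*
$$\big|y_s-|\mathbf w|^2\big|\le1,\qquad|n_i-c_i(y_s)|\le1/y_s .$$

*Proof.* Let $s$ be large and accepted, and write $y=y_s$. From $k_m=n_1$ we get $n_1=y^D$. Hence $\epsilon_i=y^{3^i}-k_i=c_{i+2}(y)-n_{i+2}$ satisfies $|\epsilon_i|\le\frac12$ and $\epsilon_m=0$. The case $i=0$ gives the first bound. The identity
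$$(y^{3^{i-1}})^3-k_{i-1}^3=w_i+\epsilon_i \tag{6.1}$$
gives $|\epsilon_{i-1}|\le(|\mathbf w|+1)/y^2\le1/y$. The map is injective because $\mathbf w$ determines $k_0,\dots,k_m$.

Conversely, let $\mathbf w\in Z$ be large. Put $k_0=|\mathbf w|^2$, $k_i=k_{i-1}^3+w_i$ and $y=k_m^{1/D}$. Downward induction with (6.1) gives $|\epsilon_{i-1}|\le(|\mathbf w|+1)/k_{i-1}^2<\frac12$. So $s=(m+3)k_m-R$ is accepted and corresponds to $\mathbf w$. ∎

Let $\Psi$ be the digamma function and put
$$L_s=\frac{\Psi(n_\ell+1)-\Psi(n_0+1)}{2D}.$$
For large accepted $s$ we have $L_s=\log|\mathbf w|+O(1)$, and we define
$$e_s(t)=\frac{(1+t)P_+^2+(1-t)P_-^2+(P_1L_s-P_0)^2}{G^2}.$$
For all other $s$ put $e_s(t)=\infty$. Call a large accepted $s$ *regular* if $\mathbf w\in Z_0$. For fixed $t$ with $|\operatorname{Re}t|\le1$, Lemma 6.1 gives
$$e_s(t)=(1+t)r_j^++(1-t)r_j^-+O(1/j)\ \text{ for regular }s,\qquad |e_s(t)|\to\infty\ \text{ along the other }s. \tag{6.2}$$

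### 6.3. Checking the equation with one oscillator

Consider an oscillator with orthonormal basis $|0\rangle,|1\rangle,\dots$, annihilation operator $a$ and number operator $N=a^*a$. All vectors below have rapidly decreasing coefficients. Let $\mathcal R=\mathbb Q[y,(1+y^2)^{-1}]$. An operator is *admissible* if it is a finite sum
$$\sum_{k,l\ge1}p_{kl}(y)\,a^ka^{*l},\qquad p_{kl}=p_{lk}\in\mathcal R . \tag{6.3}$$
The intervals $I_s=\{y:|c_\ell(y)-R-s|\le1/y_s\}$ are disjoint for large $s$.

**Proposition 6.3.** *There are admissible $\mathsf P,\mathsf P'$ such that $\mathsf P_t=\mathsf P+t\mathsf P'\ge0$ for all $y\in\mathbb R$ and $t\in[-1,1]$. Moreover, the following hold uniformly in these $t$, in large $s$ and in $y\in I_s$.*

*(i) For every $u$, with $u_s$ its coefficient on $|2s\rangle$,*
$$\langle\mathsf P_tu,u\rangle\ge(1-O(1/y_s))\min\{e_s(t),y_s\}\,|u_s|^2 .$$

*(ii) If $s$ is accepted, there is $u^{(s)}(y)\in\operatorname{span}\{|0\rangle,\dots,|2s\rangle\}$, smooth in $y$, with*
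$$\|u^{(s)}-|2s\rangle\|+\|\partial_yu^{(s)}\|=O(y^{-4D}),\qquad\langle\mathsf P_tu^{(s)},u^{(s)}\rangle\le(1+O(1/y))e_s(t)+O(1/y).$$

*Proof.* **Step I: Difference operators.** Put $\kappa_0=\kappa_{1/2}=1$ and $\kappa_{n+1}^2=\kappa_n^2(2n+1)/(2n+2)$. Then $(2n+1)^{-1}\le\kappa_n^2\le1$. Write $u=\sum_{n\in\mathbb L}u(n)\kappa_n|2n\rangle$, and let $(\mathsf Su)(n)=u(n-1)$, where sequences vanish at negative arguments. Then
$$N=2n,\qquad(a^{*2}/2)^h=\mathsf S^h\circ(n+1)\cdots(n+h).$$
Let $\rho(n)=(2n+1)\prod_{h=1}^{2R}(n+h)$, and suppose that
$$T=\sum_{h=0}^{2R}t_h(y,n)\,\mathsf S^h\circ\rho,\qquad t_h\in\mathcal R[n]. \tag{6.4}$$
Since $2n+1=aa^*$, we have $T=T'a^*$ with $T'$ a polynomial in $a,a^*$ over $\mathcal R$. Therefore $T^*T$ is admissible.

**Step II: Conservation laws.** Let
$$q(n)=(n+1)\cdots(n+R-1),\qquad Q=(1-\mathsf S)^{R-1}\circ q\circ(1-\mathsf S).$$
The forward difference of order $R-1$ of $\Psi(n+1)$ is $\pm(R-2)!/q(n)$. Summation by parts on the coset $(s+\mathbb Z)\cap\mathbb L$ therefore shows that $\sigma=Qv$ satisfies
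$$\sum n^k\sigma(n)=0\quad(0\le k\le R-2),\qquad\sum\Psi(n+1)\sigma(n)=0. \tag{6.5}$$
Conversely, suppose that $\sigma$ is supported in $[0,s+R]$ on this coset and satisfies (6.5). Repeated summation from the left gives $\sigma=Qv$ with $v$ supported in $[0,s]$.

For any rapidly decreasing $v$, summation from the right gives
$$v(s)=(-1)^R\sum_{n\ge s+R}\sigma(n)\sum_{n'=s+1}^{n-R+1}\binom{n-n'-1}{R-2}\frac1{q(n')} .$$
Consequently,
$$\big|(-1)^Rq(s+1)v(s)-\sigma(n_\ell)\big|\le\sum_{n>n_\ell}(n+1)^R|\sigma(n)|. \tag{6.6}$$

**Step III: Local conditions.** Let $B_i=\{n_i-R,\dots,n_i\}$. A *local form* is an expression $\sum_{h=0}^Rl_h(n)\sigma(n-h)$ with $l_h\in\mathbb Q[n]$. Its value at $n_i$ depends only on $\sigma|_{B_i}$. Put
$$\mu^{(k)}(n)=\sum_{h=0}^R(n-h)^k\sigma(n-h),\qquad\nu(n)=\sum_{h=0}^R\big(\Psi(n-h+1)-\Psi(n+1)\big)\sigma(n-h).$$
The coefficients of $\nu$ are rational functions, and with $p(n)=n(n-1)\cdots(n-R+1)$ the product $p\nu$ is a local form.

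Let $\mathcal M_i$ be the set of monomials in $X_0,\dots,X_i$ with all exponents at most $\delta$. By the choice of $R$, we can relabel $\mu^{(1)},\dots,\mu^{(R-2)}$ as $\mu_{i,\mathsf m}$ with $0\le i<\ell$ and $\mathsf m\in\mathcal M_i$. The form $\mu_{i,\mathsf m}$ will carry the value $\mathsf m(\mathbf n)$ from $B_i$ to $B_{i+1}$. For a polynomial $P=\sum_{\mathsf m\in\mathcal M_{\ell-1}}P_{\mathsf m}(X_\ell)\,\mathsf m$, define
$$[P]=-\sum_{\mathsf m}P_{\mathsf m}(n)\,\mu_{\ell-1,\mathsf m}.$$
Each of the following conditions asks a local form, independent of $s$, to vanish at one of the $n_i$.

- **(C1)** At $n_i$: $\mu_{i',\mathsf m}=0$ for $i'\notin\{i-1,i\}$. Also $\mu^{(0)}=0$ if $0<i<\ell$, and $p\nu=0$ if $i<\ell$.
- **(C2)** At $n_0$: $\mu_{0,X_0^k}=n^k\mu_{0,1}$. At $n_i$ with $0<i<\ell$: $\mu_{i,\mathsf mX_i^k}=-n^k\mu_{i-1,\mathsf m}$ for $\mathsf m\in\mathcal M_{i-1}$. In both cases $0\le k\le\delta$.
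- **(C3)** At $n_\ell$: $[\hat F]=0$, $\ 2D\mu^{(0)}=-[P_1]$, and $\sigma(n)=(-1)^Rq(n-R+1)\rho(n-R)p(n)[G]$.

The *output forms* are $O_\pm=p[P_\pm]$ and $O_0=p\nu-p[P_0]$.

**Step IV: The operator.** Define the following elements of $\mathcal R[n]$:
$$\chi=\frac{\prod_{i=0}^\ell\prod_{h=0}^R(n-c_i+h)^2}{(1+y^2)^{D\ell(R+1)}},\qquad\chi_i=\mathrm{const}\cdot\frac{\prod_{(i',h)\ne(i,0)}(n-c_{i'}+h)^2}{(1+y^2)^{D\ell(2R+1)}} .$$
The second product runs over $0\le i'\le\ell$ and $|h|\le R$. We choose the positive rational constant so that $\chi_\ell(y,n_\ell)=1+O(1/y)$ on $I_s$.

Since $0\le c_i'\le c_\ell'$ for $y\ge1$, we have $|c_i(y)-c_i(y_s)|\le1/y_s$ on $I_s$. In particular $|n_i-c_i(y)|\le\frac23$. With the spacing of the $c_i$, this gives the following estimates for $y\in I_s$ and $n$ in the coset of $s$.

- Outside $\bigcup B_i$ we have $\chi\ge c(1+n/y^D)$, and $\chi_i(y,n_i)\ge c$, for some $c>0$.
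- If $s$ is accepted, Lemma 6.2 gives $\chi=O(y^{-2})$ on $\bigcup B_i$. It also gives $\chi_i=O(y^{-2})$ at every point $n_{i'}+h$ with $|h|\le R$, other than $n_i$.

For a large integer $K$ set
$$\theta=1+y^K(n+R-c_\ell(y))^{2K},\qquad\sigma=Q(\rho\theta u).$$
Define
$$\langle\mathsf P_tu,u\rangle=\|y^K\chi^K\sigma\|^2+\sum_{(\mathsf L,i)}\|y^K\chi_i^K\mathsf L\|^2+\|\chi_\ell^KO_0\|^2+\sum_\pm(1\pm t)\|\chi_\ell^KO_\pm\|^2 .$$
Here $(\mathsf L,i)$ runs over the conditions "$\mathsf L=0$ at $n_i$", and $\|f\|^2=\sum\kappa_n^2|f(n)|^2$. Each norm is $\|Tu\|$ for an operator (6.4), so $\mathsf P$ and $\mathsf P'$ are admissible.

Below, $C$ denotes exponents that are **independent of $K$**. Implied constants may depend on $K$.

**Step V: Proof of (i).** Let $\varepsilon=\langle\mathsf P_tu,u\rangle^{1/2}$, and write $\approx$ for equality up to $O(y^{C-K}\varepsilon)$. Take $K\ge R+2$. The first term of $\mathsf P_t$ and the Cauchy–Schwarz inequality give
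$$\sum_{n\notin\bigcup B_i}(n+1)^R|\sigma(n)|\approx0,$$
where the sum is over the coset of $s$. The second term shows that (C1)–(C3) hold with $\approx$. Thus (6.5) becomes
$$\sum_i\mu^{(k)}(n_i)\approx0,\qquad\sum_i\big(\nu(n_i)+\Psi(n_i+1)\mu^{(0)}(n_i)\big)\approx0 . \tag{6.7}$$
Let $\alpha=\mu_{0,1}(n_0)$. Induction on $i$, using (C1), (C2) and (6.7), gives
$$\mu_{i,\mathsf m}(n_i)\approx\mathsf m(\mathbf n)\alpha\approx-\mu_{i,\mathsf m}(n_{i+1}). \tag{6.8}$$
Hence $[P](n_\ell)\approx P(\mathbf n)\alpha$ for each of our polynomials. Now (C1), (C3) and (6.7) give
$$\mu^{(0)}(n_0)\approx\frac{P_1\alpha}{2D}\approx-\mu^{(0)}(n_\ell),\qquad\nu(n_\ell)\approx P_1L_s\alpha . \tag{6.9}$$
Finally, (C3) and (6.6) give
$$\hat F(\mathbf n)\alpha\approx0,\qquad\theta(y,s)u(s)\approx p(n_\ell)G\alpha .$$

If $s$ is not accepted, then $\alpha\approx0$. Since $\theta\ge1$, this gives $|u_s|\le\varepsilon/y$ for large $K$, and (i) follows.

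If $s$ is accepted, then $|G|\ge1$, and so
$$O_\pm(n_\ell)\approx\frac{P_\pm}G\,\theta(y,s)u(s),\qquad O_0(n_\ell)\approx\frac{P_1L_s-P_0}G\,\theta(y,s)u(s).$$
Keep only the entries at $n_\ell$ in the three output terms. Since $\kappa_{n_\ell}/\kappa_s=1+O(1/s)$, we obtain for large $K$
$$\varepsilon\ge(1-O(1/y))\,e_s(t)^{1/2}|u_s|-\varepsilon/y .$$
This proves (i).

**Step VI: Proof of (ii).** For $n\ge R$, the $R+1$ numbers $\sigma(n),\mu^{(0)}(n),\dots,\mu^{(R-2)}(n),\nu(n)$ are coordinates for $\sigma$ on $\{n-R,\dots,n\}$. Indeed, if the first $R$ of them vanish, then on the remaining $R$ sites $\sigma$ is a multiple of the alternating binomial coefficients of order $R-1$. On that sequence $\nu\neq0$, by Step II. The change of coordinates is rational in $n$, so its inverse grows at most polynomially.

Take $\alpha=1/(p(n_\ell)G)$. Define $\sigma$, supported on $\bigcup B_i$, by requiring equality in (6.8) and (6.9), setting $\sigma(n_\ell)=(-1)^Rq(s+1)\rho(s)$, and setting all other coordinates to zero. Then (C1)–(C3) and (6.5) hold exactly. By Step II, $\sigma=Qv$, where $v$ is supported in $[0,s]$ and $v(s)=\rho(s)$. Both $\sigma$ and $v$ are $O(y_s^C)$ and do not depend on $y$ or $K$.

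Put $u^{(s)}(n)=v(n)/(\kappa_s\rho(n)\theta(y,n))$. On $I_s$ we have $\theta(y,s)=1+O(y^{-K})$ and $\partial_y\theta(y,s)=O(y^{D-K})$. At the other points of the coset, $\theta\ge(y/4)^K$ and $\partial_y\theta=O(y^D\theta)$. This gives the first estimate in (ii) for large $K$.

By Step IV, all entries of the sequences in the definition of $\mathsf P_t$ are $O(y^{C-K})$, except for the three outputs at $n_\ell$. These contribute $(1+O(1/y))e_s(t)$. ∎

### 6.4. From the oscillator to a magnetic field

Use coordinates $z=x_1+\mathrm ix_2$ and $y=x_3$. Let $\eta\ge1$ be an integer, which will matter only in the proof of Theorem 4.2. For positive integers $b_0,J,M$ chosen below, put
$$b=b_0(1+y^2)^J,\qquad\beta=b'/b,\qquad\varphi=\tfrac12b^2|z|^2,\qquad U(y,\zeta)=\frac{|\zeta|^{2M}}{(1+y^2)^{DM}},$$
$$\Phi(y,n)=(2n+1)^2(c_\ell(y)-R-n),\qquad\Theta(y,n)=\frac{\eta(2n+1)}{(1+y^2)^D}.$$
As operators, $\Phi$ and $\Theta$ are evaluated at $n=N/2$. Let $\mathcal D=\partial_y+\Phi$ and $\mathcal D_0=\partial_y+\beta(N+1)$. The operator
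$$\mathsf W_t=\mathsf P_t+\Theta+\mathcal D^*\mathcal D-\mathcal D_0^*\mathcal D_0$$
contains no $y$-derivatives. It has the form (6.3), with coefficients affine in $t$, because the terms added to $\mathsf P_t$ are polynomials in $N$ divisible by $N+1$. Let $W_t(y,\zeta)=\sum p_{kl}\bar\zeta^k\zeta^l$ be the corresponding symbol. Define
$$\mathfrak h_t[\psi]=\int_{\mathbb R^3}4|\partial_{\bar z}\psi+\varphi_{\bar z}\psi|^2+|\partial_y\psi+\varphi_y\psi|^2+(W_t+U)(y,bz)\,|\psi|^2 .$$
This is the form of the operator (1.1), denoted $H_t$, with
$$\mathbf A=b^2(-x_2,x_1,0),\qquad V=-2b^2+\varphi_y^2-\varphi_{yy}+(W_t+U)(y,bz).$$
Neither $W_t$ nor $U$ has a constant term in $\zeta$. For large $J$, the substitution $\zeta=bz$ therefore clears all denominators. So $V$ is a polynomial, with rational coefficients if $t\in\mathbb Q$ and Gaussian rational coefficients if $t\in\mathbb Q(\mathrm i)$.

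We now make the unitary change of variables $\psi(z,y)=b\,\tilde\psi(bz,y)$ and drop the tilde. Identify
$$|k\rangle=(\pi k!)^{-1/2}\zeta^ke^{-|\zeta|^2/2},$$
and let $\Pi$ be the projection onto the closed span of these functions, the lowest Landau level. We use three standard facts:

- $\|(\partial_{\bar\zeta}+\zeta/2)f\|\ge\|(1-\Pi)f\|$, and the left side vanishes on $\operatorname{Ran}\Pi$.
- $\Pi\bar\zeta^k\zeta^l\Pi=a^ka^{*l}$, so that $\Pi W_t\Pi=\mathsf W_t$.
- $\Pi$ is bounded on $L^2$ with any weight $(1+|\zeta|)^k$, since its kernel has modulus $\pi^{-1}e^{-|\zeta-\zeta'|^2/2}$.

**Proposition 6.4.** *One can choose $M$ and $J$ independently of $\eta$ so that the following holds for all $b_0$ that are sufficiently large in terms of $\eta$. Let $t\in[-1,1]$, let $\psi$ be a Schwartz function with compact support in $y$, and write $u=\Pi\psi$ and $\psi^\perp=\psi-u$. Then*
$$\mathfrak h_t[\psi]\ge\tfrac12\|\mathcal Du\|^2+\langle(\mathsf P_t+\tfrac12\Theta)u,u\rangle+2\|b\psi^\perp\|^2+\tfrac12\langle U\psi,\psi\rangle, \tag{6.10}$$
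$$\mathfrak h_t[u]=\|\mathcal Du\|^2+\langle(\mathsf P_t+\Theta+U)u,u\rangle . \tag{6.11}$$

*Proof.* In the new variables,
$$\mathfrak h_t[\psi]=4\|b(\partial_{\bar\zeta}+\zeta/2)\psi\|^2+\|(\partial_y+\beta\mathsf X)\psi\|^2+\langle(W_t+U)\psi,\psi\rangle,$$
where $\mathsf X=1+\zeta\partial_\zeta+\bar\zeta\partial_{\bar\zeta}+|\zeta|^2$. Direct calculation gives $\mathsf X\Pi=(N+1)\Pi$, which proves (6.11).

Since $\mathsf X^*=2|\zeta|^2-\mathsf X$, we also have
$$\Pi(\partial_y+\beta\mathsf X)\psi=\mathcal D_0u+f,\qquad f=2\beta\,\Pi|\zeta|^2\psi^\perp .$$
Moreover,
$$\|\mathcal D_0u+f\|^2\ge\|\mathcal D_0u\|^2-\tfrac12\|\mathcal Du\|^2-\|f\|^2+2\operatorname{Re}\langle(\mathcal D_0-\mathcal D)u,f\rangle,$$
$$\langle W_t\psi,\psi\rangle=\langle\mathsf W_tu,u\rangle+\operatorname{Re}\langle\psi^\perp,W_t(\psi+u)\rangle .$$
It follows that $\mathfrak h_t[\psi]$ is at least
$$\tfrac12\|\mathcal Du\|^2+\langle(\mathsf P_t+\Theta)u,u\rangle+4\|b\psi^\perp\|^2+\langle U\psi,\psi\rangle,$$
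up to the three error terms containing $f$ or $\psi^\perp$ in the two preceding lines.

The operator $\mathcal D_0-\mathcal D$ is a polynomial in $N$, and hence the compression by $\Pi$ of a polynomial in $|\zeta|^2$. By the weighted bounds for $\Pi$, the error terms at a fixed $y$ are at most
$$C_1(1+y^2)^C\,\|\psi^\perp\|\,\|(1+|\zeta|)^M\psi\|,$$
with norms in $\zeta$. Here $C$ and $M$ can be fixed independently of $J,b_0,\eta$, and $C_1$ is independent of $b_0$. Also
$$\|(1+|\zeta|)^M\psi\|^2\le4^M(1+y^2)^{DM}\langle(1+U)\psi,\psi\rangle .$$
Choose $J$ large and then $b_0$ large. The error is then at most
$$b^2\|\psi^\perp\|^2+\tfrac12(1+y^2)^{-D}\langle(1+U)\psi,\psi\rangle .$$
Since $\Theta\ge(1+y^2)^{-D}$ and $b\ge1$, integration in $y$ gives (6.10). ∎

In particular $H_t\ge0$ for $t\in[-1,1]$, and (6.10) extends to the form domain.

### 6.5. The resolvent modulo compact operators

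Let $\mathcal D_s=\partial_y+\Phi(y,s)$, and let $g_s>0$ be the normalised solution of $\mathcal D_sg_s=0$. The functions $\omega_s=g_s\otimes|2s\rangle$, $s\in\mathbb L$, are orthonormal.

**Proposition 6.5.** *For $|\operatorname{Re}t|<1$ the operator $H_t$ is sectorial, and*
$$\mathcal E_t=(H_t+1)^{-1}-\sum_s\frac{|\omega_s\rangle\langle\omega_s|}{1+e_s(t)}$$
*is compact.*

*Proof.* In the first four steps $t$ is real.

**Step I: The wells.** The operator $\mathcal D_s^*\mathcal D_s$ has compact resolvent, and its kernel is spanned by $g_s$. Its other eigenvalues are those of
$$\mathcal D_s\mathcal D_s^*=-\partial_y^2+\Phi^2+\Phi_y\ge(2s+1)^2 .$$
To see this inequality, note that $\Phi_y\ge0$ because $D$ is odd. Where $|c_\ell-R-s|\ge1$, use the term $\Phi^2$. Elsewhere $y\ge1$, since $R\ge m+4$, and we use $\Phi_y$.

The interval $I_s$ has length of order $y_s^{-D}$, and on it $\Phi_y\asymp y_s^{3D-1}$. The convex function $\int_{y_s}^y\Phi$ is therefore at least $cy_s^{D-1}$ outside the middle half of $I_s$. So the mass of $g_s^2$ outside that half is smaller than every power of $1/y_s$.

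Let $\Pi_s=|g_s\rangle\langle g_s|$. For large $s$,
$$\|1_{\mathbb R\setminus I_s}f\|^2\le y_s^{-1}\|\Pi_sf\|^2+2\|(1-\Pi_s)f\|^2 .$$
Hence, for $0\le e\le y_s$,
$$\tfrac12\mathcal D_s^*\mathcal D_s+e1_{I_s}\ge(1-1/y_s)\,e\,\Pi_s+s^2(1-\Pi_s). \tag{6.12}$$

**Step II: A lower bound.** Let $e_s^-=(1-O(1/y_s))\min\{e_s(t),y_s\}\in[0,y_s]$ be the constant in Proposition 6.3(i). For the finitely many small $s$, put $e_s^-=0$. The intervals $I_s$ are disjoint, so (6.10) gives
$$\mathfrak h_t[\psi]\ge\sum_s\langle H_s^-u_s,u_s\rangle+2\|b\psi^\perp\|^2,\qquad H_s^-=\tfrac12\mathcal D_s^*\mathcal D_s+e_s^-1_{I_s}+\tfrac12\Theta(\cdot,s). \tag{6.13}$$
Each $(H_s^-+1)^{-1}$ is compact. By (6.12), it is at most $(1+e_s(t))^{-1}\Pi_s+o(1)$ as $s\to\infty$. Inverting (6.13) therefore gives
$$\mathcal E_t\le\mathcal K_1+b^{-2}$$
with $\mathcal K_1$ compact.

**Step III: Trial functions.** For large accepted $s$, let $\phi_s$ be the normalised product of $g_s$, $u^{(s)}$ and a smooth cut-off. The cut-off is supported in $I_s$, equals one on its middle half, and has derivative $O(y_s^D)$.

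On $I_s$ we have $\Phi(y,n)=O(y_s^{3D})$ for $n\le s$. Proposition 6.3(ii) and Step I thus give $\|\mathcal D\phi_s\|=O(y_s^{-D})$. Only levels up to $2s$ occur in $\phi_s$, so $\langle U\phi_s,\phi_s\rangle=O(y_s^{-DM})$. By (6.11),
$$\|\phi_s-\omega_s\|=O(s^{-4}),\qquad\mathfrak h_t[\phi_s]\le(1+O(1/y_s))e_s(t)+O(1/y_s+\eta y_s^{-D}), \tag{6.14}$$
with constants independent of $\eta$ and $b_0$.

The $\phi_s$ have disjoint supports. Restricting the supremum in
$$\langle(H_t+1)^{-1}f,f\rangle=\sup_\phi\big(2\operatorname{Re}\langle f,\phi\rangle-\mathfrak h_t[\phi]-\|\phi\|^2\big)$$
to their span gives
$$(H_t+1)^{-1}\ge\sum_s\frac{|\phi_s\rangle\langle\phi_s|}{1+\mathfrak h_t[\phi_s]}.$$
By (6.14), $\mathcal E_t\ge-\mathcal K_2$ with $\mathcal K_2$ compact.

**Step IV: Compactness.** Let $1_r$ be the indicator of $|y|\le r$. Steps II and III show that $\|(1-1_r)\mathcal E_t(1-1_r)\|\to0$ as $r\to\infty$.

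The form $\mathfrak h_t$ dominates $U/2$, which tends to infinity with $|z|$ uniformly on $|y|\le r$. By local elliptic regularity and Rellich's theorem, $1_r(H_t+1)^{-1}$ is compact. Also $\|1_r\omega_s\|\to0$, and these vectors are orthogonal. Hence $1_r\mathcal E_t$ is compact for each $r$, and so $\mathcal E_t$ is compact.

**Step V: Complex $t$.** Write $\mathfrak h_t=\mathfrak h_0+t\mathfrak h'$. Since $\mathfrak h_{\pm1}\ge0$, we have $|\mathfrak h'|\le\mathfrak h_0$. On the strip $|\operatorname{Re}t|<1$, the forms $\mathfrak h_t$ are therefore sectorial and closed on a common domain. By [14, VII §4] and the proof of Lemma 3.2, $(H_t+1)^{-1}$ is holomorphic there.

The sum defining $\mathcal E_t$ is uniformly bounded and weakly holomorphic, because $\operatorname{Re}e_s(t)\ge0$. So the image of $\mathcal E_t$ in the Calkin algebra is holomorphic on the strip. It vanishes on $(-1,1)$, and hence everywhere. ∎

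## 7. Proofs of Theorems 4.1, 4.2 and 4.3

*Proof of Theorem 4.1.* The implication (2)⇒(1) is trivial, and (1)⇒(3) was proved in §5.

Assume (3). After a rational translation, $S$ lies in the interior of a sector $|\operatorname{Im}\lambda|\le\tau\operatorname{Re}\lambda$ with $\tau$ rational. By Lemma 3.4, $S=\operatorname{Lim}(\lambda_j)$ for a computable sequence. Replace each term $\lambda_j$ outside the sector by $j$, which does not change the limit set. Apply §6 with $\eta=1$ and
$$r_j^\pm=\tfrac12\big(\operatorname{Re}\lambda_j\pm\tau^{-1}\operatorname{Im}\lambda_j\big)\ge0 .$$
For $\lambda\ne-1$, the operator $H_t-\lambda$ is Fredholm exactly when $(H_t+1)^{-1}-(1+\lambda)^{-1}$ is. Proposition 6.5, (6.2) and Lemma 6.1(a) give
$$\operatorname{sp}_{\rm ess}(H_t)=\operatorname{Lim}\big(\operatorname{Re}\lambda_j+t\tau^{-1}\operatorname{Im}\lambda_j\big).$$
For $t=\mathrm i\tau$ this is $S$. If $S$ is real, it is also $S$ for $t=0$, because a subsequence in the sector with bounded real part is bounded. In that case $H_0\in\Omega^3_{\rm SA}$. ∎

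*Proof of Theorem 4.2.* **Step I: The operator.** We may assume that $(\Lambda,\infty)\subset O\subset(0,\infty)$ with $\Lambda\in\mathbb N$. There is a computable rational sequence with
$$\operatorname{Lim}(r_j)=\overline O,\qquad[r_j-j^{-1/2},r_j+j^{-1/2}]\subset O .$$
To obtain it, list each rational point of $O$ infinitely often, together with a rational neighbourhood in $O$. Before each point, insert copies of $\Lambda+2$ until $j$ is large enough for that neighbourhood.

Apply §6 with $r_j^\pm=r_j/2$ and $t=0$. Choose a large regular $s_*$, put $y_*=y_{s_*}$ and $\eta=\lceil y_*^{2D}\rceil$, and take $b_0\geq\Lambda$ large enough for Proposition 6.4. As above, $\operatorname{sp}_{\rm ess}(H_0)=\overline O$. It remains to show that no $\mu\in[0,\Lambda)\setminus\overline O$ is an eigenvalue. The choice of $s_*$ below does not depend on $\mu$.

**Step II: Sorting the wells.** By Lemma 6.1(c), each regular $s$ is either *near*, with $y_s\le y_*+2$, or *far*, with $y_s\ge y_*^3/2$. For far $s$ we have $\eta y_s^{-D}=O(1/y_s)$ and $j\le y_s$. Moreover, $j$ is large for all far $s$ when $s_*$ is large.

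Let $\mathcal I$ be the set of far $s$ with $r_j<\mu$. Since $|r_j-\mu|\ge j^{-1/2}$, (6.2) and (6.14) give
$$\mathfrak h_0[\phi_s]<\mu\qquad(s\in\mathcal I). \tag{7.1}$$
For these $s$, (6.12) gives $H_s^->\mu$ on the orthogonal complement of $g_s$.

We claim that $H_s^->\mu$ for every $s\notin\mathcal I$. Fix a sufficiently large $s_0$, independently of $\eta$. There are four cases.

- If $s$ is far, then $r_j\ge\mu+j^{-1/2}$, and we use (6.2) and (6.12).
- If $s\ge s_0$ is not regular, then $e_s(0)$ is large, and we use (6.12).
- If $s\ge s_0$ is near, then $\Theta\ge cy_*^D\ge4\Lambda$ on $I_s$, and we use (6.12) with $e=2\Lambda$.
- For the finitely many $s<s_0$, the infimum of $\Phi^2-\Phi_y+\Theta$ tends to infinity with $\eta$.

By (6.13), we conclude that
$$\mathfrak h_0[\psi']>\mu\|\psi'\|^2\quad\text{whenever }\psi'\neq0\text{ and }\psi'\perp\omega_s\text{ for all }s\in\mathcal I . \tag{7.2}$$

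**Step III: Excluding eigenvalues.** For large $s_*$, (6.14) gives $\sum_{s\in\mathcal I}\|\phi_s-\omega_s\|^2<1$. So the matrix $(\langle\phi_s,\omega_{s'}\rangle)_{s,s'\in\mathcal I}$ is invertible on $\ell^2(\mathcal I)$.

Suppose that $H_0\psi=\mu\psi$. Write $\psi=\phi+\psi'$, with $\phi$ in the closed span of $\{\phi_s\}_{s\in\mathcal I}$ and $\psi'$ orthogonal to the corresponding $\omega_s$. By (7.1) and the disjoint supports, $\phi$ lies in the form domain. The eigenvalue equation gives
$$\mathfrak h_0[\psi']-\mu\|\psi'\|^2=\mathfrak h_0[\phi]-\mu\|\phi\|^2 .$$
By (7.2) the left side is positive unless $\psi'=0$. By (7.1) the right side is negative unless $\phi=0$. Hence $\psi=0$. ∎

*Proof of Theorem 4.3.* The upper bounds were proved in §5. Let $X_1,X_2,\dots$ be a standard list of the recursively enumerable sets, and let $X_{k,n}$ be the part of $X_k$ enumerated in $n$ steps. Put
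$$E_1=1-\sum_{X_k\ne\emptyset}4^{-k},\qquad E_2=\sum_{X_k\text{ finite}}4^{-k}.$$
Two sums of this kind whose index sets differ among the first $k$ indices are at least $\frac23\,4^{-k}$ apart. So computing $E_1$ would decide whether $X_k$ is empty, which is impossible. A computable sequence converging to $E_2$ would decide in the limit whether $X_k$ is finite. This is also impossible, since finiteness is $\Sigma_2^0$-complete.

The number $E_1$ is the limit of a non-increasing computable sequence. Theorem 4.2 therefore gives $H_1$ with $\operatorname{sp}(H_1)=[E_1,\infty)$.

Next let
$$E_{m,n}=\sum\{4^{-k}:k\le m,\ |X_{k,n}|\le m\},\qquad\Gamma_{m,n}=E_{m,n}+\{0,\tfrac1n,\tfrac2n,\dots,n\}.$$
The limits $\Gamma_m$ are half-lines that decrease to $[E_2,\infty)$. This is therefore a $\Pi_2^A$ set, and Theorem 4.1 gives $H_2\in\Omega^3_{\rm SA}$ with $\operatorname{sp}_{\rm ess}(H_2)=[E_2,\infty)$.

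In both cases $E_i$ is the distance from $0$ to the set in question. A $\Delta_1^A$ algorithm for $\operatorname{sp}(H_1)$ would compute $E_1$, and a $\Delta_2^A$ algorithm for $\operatorname{sp}_{\rm ess}(H_2)$ would give a computable sequence converging to $E_2$. Neither exists. ∎
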